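# A Direct Proof of the Convergence of an Iterative Method for Quasivariational Inclusions

Claude

*Autonomous unpublished manuscript*

We give a short proof of the strong convergence theorem of Li and Wu for a quasivariational inclusion and a strict pseudocontraction in a Hilbert space. Under their hypotheses, which include a relaxed $(\delta,r)$-cocoercive, $\nu$-Lipschitz mapping with $r>\delta\nu^2$, the iteration is a contraction with a vanishing perturbation. One recursive inequality for the distance to a solution then yields the whole theorem.

## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space, $I$ is its identity mapping, and $F(S)$ is the set of fixed points of a mapping $S$. The metric projection onto a nonempty closed convex set $C$ is written $P_C$. We use the following terminology, each condition being required for all $x,y\in H$.

(1) A mapping $f:H\to H$ is *$\alpha$-Lipschitz* if $\|f(x)-f(y)\|\le\alpha\|x-y\|$, and a *contraction* if in addition $\alpha<1$.

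(2) A mapping $S:H\to H$ is a *$k$-strict pseudocontraction*, where $k\in[0,1)$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2. \tag{1.1}$$
For such a mapping we put $S_k=kI+(1-k)S$.

(3) A mapping $B:H\to H$ is *relaxed $(\delta,r)$-cocoercive*, where $\delta,r>0$, if
$$\langle Bx-By,x-y\rangle\ge-\delta\|Bx-By\|^2+r\|x-y\|^2. \tag{1.2}$$

(4) A bounded linear operator $A$ is *strongly positive* with coefficient $\overline\gamma>0$ if $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$.

(5) A mapping $M:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. It is *maximal monotone* if it also has no proper monotone extension.

The quasivariational inclusion problem asks for a point $u\in H$ with
$$0\in Bu+Mu. \tag{1.3}$$
Its solution set is denoted by $VI(H,B,M)$. If $M$ is maximal monotone and $\lambda>0$, the resolvent $J_{M,\lambda}=(I+\lambda M)^{-1}$ is single-valued and defined on all of $H$ (Minty [1]). We need this fact only for the iteration below to be well defined.

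Zhang et al. [2] approximated solutions of (1.3) that are also fixed points of a nonexpansive mapping, with $B$ inverse-strongly monotone. Drawing on their method and on the viscosity scheme of Marino and Xu [3], Li and Wu [4] considered the iteration
$$\begin{gathered}
x_1\in H,\qquad y_n=J_{M,\lambda}(x_n-\lambda Bx_n),\\
x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\left[(1-\beta_n)I-\alpha_nA\right]\left[\mu S_kx_n+(1-\mu)y_n\right],\quad n\ge1.
\end{gathered} \tag{1.4}$$
Their main result [4, Theorem 2.1] reads as follows.

**Theorem LW.** *Suppose that $M$ is maximal monotone, $B$ is relaxed $(\delta,r)$-cocoercive and $\nu$-Lipschitz, $S$ is a $k$-strict pseudocontraction, and*
$$r>\delta\nu^2,\qquad 0<\lambda<\frac{2(r-\delta\nu^2)}{\nu^2},\qquad \Omega:=F(S)\cap VI(H,B,M)\ne\emptyset. \tag{1.5}$$
*Suppose also that $f$ is a contraction with coefficient $\alpha\in(0,1)$, that $A$ is bounded, linear, self-adjoint and strongly positive with coefficient $\overline\gamma$, and that $0<\gamma<\overline\gamma/\alpha$. Take $\mu,\alpha_n,\beta_n\in(0,1)$ with*
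$$0<a\le\beta_n\le b<1,\qquad \alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty.$$
*Then the sequence (1.4) converges strongly to the unique $z\in\Omega$ satisfying*
$$\langle(A-\gamma f)z,z-x^*\rangle\le0,\quad\forall x^*\in\Omega, \tag{1.6}$$
*or, equivalently, $z=P_\Omega(I-A+\gamma f)z$.*

The range of $\mu$ is left unstated in [4], but the proof there takes $\mu\in(0,1)$ when it applies [4, Lemma 1.6]. We treat all $\mu\in[0,1)$, and Remark 2.4 shows that the statement is false for every other real $\mu$.

The proof in [4] first bounds the iterates and obtains $\|x_{n+1}-x_n\|\to0$ from a lemma of Suzuki. It then identifies weak cluster points through a lemma of Bruck and the demiclosedness principle, and ends with Xu's lemma on real sequences.

The work closest to ours starts from an observation of Saeidi [5]: for $B$ and $\lambda$ as above, $P_C(I-\lambda B)$ is a contraction, so the associated variational inequality has exactly one solution. Contraction estimates of this kind had been used for Mann-type schemes by Verma [6] and by Noor and Huang [7]. Agarwal, Soori and O'Regan [8, 9] shortened the convergence proofs of several schemes related to (1.4). They keep each original proof up to a relation of the form $\|Bx_n-Bz\|\to0$, and then conclude from $\|Bx-By\|\ge(r-\delta\nu^2)\|x-y\|$.

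In this paper we apply the contraction estimate to the iteration (1.4) itself and treat all terms containing $\alpha_n$ as an error. No preliminary information about the iterates is then needed, not even boundedness, and no auxiliary lemma is used. The individual ingredients are known. Estimate (2.1) is the computation of [5] with a resolvent in place of $P_C$; its constant also appears in [4, (2.4)], where it is only bounded by $1$. Estimate (2.2) goes back to Browder and Petryshyn [10], and the stability of contractive iterations under small errors is classical (see Ostrowski [11]). Everything we use from these sources is proved below.

## 2. Main Results

The following statement contains Theorem LW.

**Theorem 2.1.** *Suppose that $M:H\to2^H$ is maximal monotone, $B:H\to H$ is relaxed $(\delta,r)$-cocoercive and $\nu$-Lipschitz, $S:H\to H$ is a $k$-strict pseudocontraction, and (1.5) holds. Let $f:H\to H$ be $\alpha$-Lipschitz for some $\alpha\ge0$, let $A$ be a bounded linear operator on $H$, and let $\gamma>0$ and $\mu\in[0,1)$. Assume that*

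(C1) $0\le\beta_n\le b<1$ *for all* $n\ge1$;

(C2) $\alpha_n\ge0$ *for all* $n\ge1$, *and* $\alpha_n\to0$.

*Then $\Omega$ consists of a single point $z$, and the sequence (1.4) converges strongly to $z$. This point is the unique solution of (1.6) in $\Omega$, and $z=P_\Omega(I-A+\gamma f)z$.*

*Proof.* Fix any $z\in\Omega$, and put $d_n=\|x_n-z\|$ and $t_n=\mu S_kx_n+(1-\mu)y_n$. By (1.5), we can choose $q\in(0,1)$ with $q^2\ge1-2\lambda(r-\delta\nu^2)+\lambda^2\nu^2$.

First, we estimate $\|t_n-z\|$. Since $x_n-\lambda Bx_n-y_n\in\lambda My_n$ and $-\lambda Bz\in\lambda Mz$, the monotonicity of $M$ gives
$$\|y_n-z\|^2\le\langle x_n-z-\lambda(Bx_n-Bz),\,y_n-z\rangle.$$
By the Cauchy–Schwarz inequality, (1.2) and $\|Bx_n-Bz\|\le\nu d_n$, it follows that
$$\begin{aligned}
\|y_n-z\|^2&\le\|x_n-z-\lambda(Bx_n-Bz)\|^2\\
&\le\left[1-2\lambda(r-\delta\nu^2)+\lambda^2\nu^2\right]d_n^2\le q^2d_n^2.
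\end{aligned} \tag{2.1}$$
Expanding the square and using (1.1) with $Sz=z$, we also have
$$\|S_kx_n-z\|^2=kd_n^2+(1-k)\left(\|Sx_n-z\|^2-k\|x_n-Sx_n\|^2\right)\le d_n^2. \tag{2.2}$$
Hence $\|t_n-z\|\le\rho d_n$, where $\rho=\mu+(1-\mu)q\in(0,1)$.

Next, we write (1.4) as
$$x_{n+1}-z=\left[\beta_n(x_n-z)+(1-\beta_n)(t_n-z)\right]+\alpha_n\left[\gamma f(x_n)-At_n\right].$$
By (C1), the first bracket has norm at most $(1-c)d_n$, where $c=(1-b)(1-\rho)\in(0,1)$. The second has norm at most $K+Ld_n$, where $K=\|\gamma f(z)-Az\|$ and $L=\gamma\alpha+\|A\|$. Therefore
$$d_{n+1}\le(1-c+L\alpha_n)d_n+K\alpha_n. \tag{2.3}$$
Let $\varepsilon>0$. By (C2), for all large $n$ we have $L\alpha_n\le c/2$ and $K\alpha_n\le c\varepsilon/2$, and so
$$d_{n+1}-\varepsilon\le\left(1-\frac c2\right)(d_n-\varepsilon).$$
Iterating this inequality gives $\limsup_{n\to\infty}d_n\le\varepsilon$. Since $\varepsilon$ is arbitrary, $x_n\to z$.

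Finally, $z$ was an arbitrary point of $\Omega$, and $\{x_n\}$ has only one limit. Thus $\Omega=\{z\}$. Consequently $z$ is the unique solution of (1.6) in $\Omega$, and $P_\Omega$ sends every point of $H$, in particular $(I-A+\gamma f)z$, to $z$. □

The choice $A=I$, $\gamma=1$ recovers [4, Corollary 2.2] in the following form.

**Corollary 2.2.** *Let $M$, $B$, $S$, $f$, $\lambda$, $\mu$, $\{\alpha_n\}$ and $\{\beta_n\}$ satisfy the hypotheses of Theorem 2.1. For every $x_1\in H$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\beta_n-\alpha_n)\left[\mu S_kx_n+(1-\mu)J_{M,\lambda}(x_n-\lambda Bx_n)\right]$$
*converges strongly to the only point of $\Omega$.*

*Remark 2.3.* Theorem 2.1 and its proof compare with the earlier work as follows.

(1) The proof uses no asymptotic regularity, weak compactness or demiclosedness. Unlike the shortcuts in [8, 9], it does not need a prior proof that $\|Bx_n-Bz\|\to0$.

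(2) Several hypotheses of Theorem LW are not used: $\sum\alpha_n=\infty$, $\beta_n\ge a>0$, $\alpha<1$, $\gamma<\overline\gamma/\alpha$, and the self-adjointness and strong positivity of $A$.

(3) The argument depends on the hypothesis $r>\delta\nu^2$ of Theorem LW, which makes $B$ strongly monotone. Like Theorem LW, it does not cover the general inverse-strongly monotone mappings of [2], for which $\Omega$ may have many points.

*Remark 2.4.* For each $\mu\notin[0,1)$, the conclusion of Theorem LW can fail. Take $H=\mathbb R$, $M=0$, $A=B=I$, $f\equiv1$, $x_1=1$, $k=0$, $\gamma=\overline\gamma=r=\nu=1$, $\alpha=\delta=\beta_n=1/2$ and $\alpha_n=1/(n+2)$. Let $S=I$ if $\mu\ge1$, and $S=-I$ if $\mu<0$. Then $\Omega=\{0\}$, and all the other hypotheses hold for every $\lambda\in(0,1)$. The iteration becomes
$$x_{n+1}=\alpha_n+\beta_nx_n+(1-\beta_n-\alpha_n)\tau x_n,\qquad\tau=|\mu|+(1-\mu)(1-\lambda).$$
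For small $\lambda$ we have $\tau\ge1$, and induction gives $x_n\ge1$ for all $n$.
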